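# The Edge Localization Limit of Non-Common Band SAR Interferometry

Claude

*Autonomous unpublished manuscript*

**Abstract**—Non-common band SAR interferometry seeks an interferogram at the resolution of the master image although the slave image is coarser. We determine how closely this aim can be met for a phase edge of known height, under white Gaussian speckle and Gaussian decorrelation, as the edge signal-to-noise ratio $\rho$ tends to infinity. Each range line has its own edge position, and a slave cell spans $R$ master pixels in range.

Suppose first that only the range band is reduced. If $\rho=o(R\log R)$ and $1/3<s<1$, the best worst-case probability of locating an edge within $R\rho^{-s}$ pixels tends to $p\log(1/p)/(1-p)$, where $p=3(1-s)/2$. The largest reliable exponent is therefore $1/3$. As $R\to\infty$, pixel-exact localization is reliable if and only if $\rho/(R\log R)\to\infty$, whereas every common band estimator needs $\rho$ exponential in $R$.

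Suppose next that the azimuth band is also reduced, by a ratio $\beta\le1/2$. Let $R\ge\rho$, and fix the numbers of lines and slave cells, with more than $1/\beta$ cells in range. Then the critical exponent for misplacing fewer than a fraction $\beta$ of the edges is $1/(2\lfloor1/\beta\rfloor+1)$. The non-common band limits arise from the recurrence of planar random walks formed by the speckle.

## I. Introduction

Synthetic aperture radar interferometry (InSAR) measures topography and deformation through the phase difference of two images [1]. When their resolutions differ, common band (CB) processing filters both to the shared spectrum [2]. Yang, Chen, Chen, Xi and Liu [3] proposed to keep the non-common band (NCB) of the high-resolution master image. Its speckle then acts as a known random modulation ahead of a lowpass filter, and the interferogram can be recovered by compressive sensing.

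The guarantee in [3] is a restricted isometry property (RIP), which makes the recovery error proportional to the noise. Its hypothesis is useful for the discrete cosine transform, but cannot be met by the Haar or Daubechies-4 basis. The experiments in [3] also lose small phase patches, and the authors exclude such features from the scope of their method. This leaves open how much of the loss is unavoidable. It also leaves open how much the NCB adds over the best CB estimator.

We study both questions for the basic element of a patch, a phase edge. Moving the edge adds a partial sum of speckle samples to the slave image. Well inside a slave cell, the filter sees little more than this one complex number. The sum is a planar random walk, which returns near the origin at widely separated scales. Every return creates a false edge position that explains the data about as well as the true one.

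Several lines of work are related. RIP bounds that are linear in the sparsity up to logarithms are known for random demodulation and random convolution [4], [5]. They concern Fourier-sparse inputs to the modulator. Minimax edge localization after a deterministic blur is studied in [6], [7], and noise amplification for clustered spikes in [8]. Minimax rates for coherent imaging with unobserved speckle are given in [9], whereas here the master reveals the speckle. The note [10] infers the age of a random walk from its position, without knowledge of the path. To our knowledge, the limits below have not been obtained before.

The random walk phenomena that we use are classical. They are the last-visit decomposition [11], exponential occupation laws and their logarithmic time scale [12], [13], and return laws for small discs [14]. We prove the versions needed here.

The contributions are as follows.

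1. For one range line, we find the limiting optimal success probability at every error exponent when $\rho=o(R\log R)$ (Theorem 1). We also find the threshold and transition profile of pixel-exact localization (Theorem 2).
2. For a fixed number of lines and slave cells with $\beta\le1/2$, we find the critical exponent for misplacing fewer than a fraction $\beta$ of the edges (Theorem 3).
3. For one range line, we prove a nonasymptotic lower bound for all CB estimators (Theorem 4). It separates CB from NCB processing exponentially.

Section II gives the model. Sections III and IV treat resolution reduction in one and two dimensions. Section V treats CB processing, and Section VI concludes. The appendices contain the proofs.

### Notation

We write $j=\sqrt{-1}$, $(\cdot)^*$ for the adjoint, $\otimes$ for the Kronecker product, $\mathbf I$ for the identity and $\preceq$ for the semidefinite order. Vector norms are Euclidean, matrix norms are spectral, and logarithms are natural. The circular complex Gaussian law is $\mathcal{CN}$. Positive constants $c,C$ may change from line to line.

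## II. Background

### A. Interferometric Model

The master has $N\times L$ pixels in range and azimuth. The slave retains $I\times J$ consecutive frequencies, with $I\ge2$. Put
$$\alpha=I/N,\qquad \beta=J/L,\qquad R=1/\alpha .$$

We use the standard model of distributed scatterers [1]. Let all $z[n,l]$ and $z'[n,l]$ be independent $\mathcal{CN}(0,1)$ variables. The master is $z$. The slave is the retained part of the unitary discrete Fourier transform of
$$\gamma\,u[n,l]\,z[n,l]+\sqrt{1-\gamma^2}\,z'[n,l],$$
where $\gamma\in(0,1)$ is the coherence. The interferogram has one edge in each line:
$$u[n,l]=\begin{cases}e^{j\psi},&n\le\tau_l,\\ 1,&n>\tau_l,\end{cases}\qquad \tau_l\in\{0,\dots,N\}.$$

Only the positions $\tau_l$ are unknown. An NCB estimator may use the slave and the whole complex master. Our lower bounds thus also cover methods that, like [3], use only the master phase. A known background fringe can be absorbed into $z$ without changing any NCB result.

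Define the edge signal-to-noise ratio and a noise length by
$$\rho=\frac{\gamma^2|e^{j\psi}-1|^2}{1-\gamma^2},\qquad h_0=\frac{R}{\beta\rho}.$$

### B. Vector Form

Let $\mathbf e_n=I^{-1/2}(e^{-2\pi jfn/N})_f$, where $f$ runs over the retained range frequencies. Define unit vectors $\mathbf f_l\in\mathbb C^J$ similarly in azimuth. By absorbing unimodular factors into $z$ and $z'$, we may take $f=-(I-1)/2,\dots,(I-1)/2$. Then
$$\sum_{n=1}^N\mathbf e_n\mathbf e_n^*=R\,\mathbf I,\qquad \|\mathbf e_n-\mathbf e_{n'}\|\le\frac{2|n-n'|}{R}.\tag{1}$$
A shift of $n$ acts on all the $\mathbf e_n$ by one unitary matrix.

Subtract $\gamma$ times the CB master spectrum from the slave spectrum, and divide by $\gamma(e^{j\psi}-1)\sqrt{\alpha\beta}$. This gives the equivalent observation
$$\mathbf y=\mathbf V_{\boldsymbol\tau}+\sqrt{h_0}\,\mathbf w,\qquad \mathbf V_{\boldsymbol\tau}=\sum_{l=1}^L\sum_{n\le\tau_l}z[n,l]\,\mathbf e_n\otimes\mathbf f_l,\tag{2}$$
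where $\mathbf w\sim\mathcal{CN}(0,\mathbf I)$ is independent of $z$.

For an admissible offset $\mathbf t$, put $\mathbf X_{\mathbf t}=(\mathbf V_{\boldsymbol\tau+\mathbf t}-\mathbf V_{\boldsymbol\tau})/\sqrt{h_0}$. Its likelihood relative to the true position is
$$W_{\mathbf t}=\exp\left(\|\mathbf w\|^2-\|\mathbf w-\mathbf X_{\mathbf t}\|^2\right).\tag{3}$$

## III. Edge Localization in One Range Line

If $\beta=1$, the $\mathbf f_l$ are orthonormal and the lines decouple. Up to exchanging the axes, this is the band geometry of the experiments in [3]. We therefore take $L=J=1$ and define
$$P_{\rm NCB}(h)=\sup_{\hat\tau}\ \min_{0\le\tau\le N}\mathbb P_\tau\{|\hat\tau-\tau|\le h\}.$$
The supremum is over all NCB estimators, and the probability is over speckle and noise. In the limits of this section, $I\ge2$ may vary arbitrarily unless stated otherwise.

### A. Speckle Effect and Planar Random Walk

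Besides $h_0=R/\rho$, we use
$$h_1=R\rho^{-1/3},\qquad \Lambda=\log\frac{h_1}{h_0}=\frac23\log\rho,\qquad \lambda=h_0\Lambda,\qquad H=\lfloor h_1/\Lambda\rfloor .$$

Let $S_t$ be the two-sided complex walk with $S_0=0$ and $S_t-S_{t-1}=z[\tau+t]/\sqrt{h_0}$. Continue it beyond the image with independent steps. Put
$$w=\mathbf e_\tau^*\mathbf w\sim\mathcal{CN}(0,1),\qquad K_w(x)=e^{|w|^2-|x-w|^2}.$$

By (1), the mean square of $\mathbf X_t-S_t\mathbf e_\tau$ is $O(|t|^3/h_1^3)$. Thus $h_1$ is the scale at which a second complex dimension can become visible. The first lemma shows that the likelihood is governed by the planar walk below that scale.

*Lemma 1:* Let $\rho\to\infty$ with $\liminf\lambda>0$. Uniformly in $\tau$,
$$\frac1\lambda\sum_{t=-\tau}^{N-\tau}\left|W_t-K_w(S_t)\mathbf 1_{\{|t|\le H\}}\right|\longrightarrow0\quad\text{in probability}.$$

*Proof:* See Appendix A.

Say that a sequence of times has *level* $a>0$ if it equals $h_0e^{(a+o(1))\Lambda}$. In particular, $H$ has level one. A subscript $x$ indicates that the walk starts at $x$.

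*Lemma 2:* Let $\rho\to\infty$ with $\liminf\lambda>0$, and fix a disc $B\subset\mathbb C$ centered at zero.

(i) Let $g=g_\rho:\mathbb C\to[0,1]$ vanish outside $B$, with $h_0\sup g\to0$ and $(\lambda/\pi)\int g\to\theta<\infty$. If $t$ has level $a$, then uniformly for $x\in B$,
$$\mathbb E_x\prod_{n=1}^t(1-g(S_n))\to\frac1{1+\theta a}.$$

(ii) Suppose $\lambda\to\infty$, and let $m,t$ have levels $a<b$. Uniformly for $h_0|x|^2/m$ in a compact subset of $(0,\infty)$,
$$\mathbb P_x\{S_1,\dots,S_t\notin B\}\to a/b.$$

*Proof:* See Appendix B.

### B. Optimal Success Probability

**Theorem 1.** *Let $\rho\to\infty$ with $\rho=o(R\log R)$, or equivalently with $\lambda\to\infty$. Fix $s$ and let $h=R\rho^{-s+o(1)}$. If $1/3<s<1$, then*
$$P_{\rm NCB}(h)\longrightarrow F(p)=\frac{p\log(1/p)}{1-p},\qquad p=\frac32(1-s).\tag{4}$$
*The limit is $1$ for $s\le1/3$ and $0$ for $s\ge1$.*

*Proof:* See Appendix C.

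The limit (4) is attained by the center of a window of radius $\lfloor h/2\rfloor$ with the largest total likelihood. Even this optimal rule has no single error scale. It achieves accuracy $R\rho^{-1/2}$ with limiting probability $3\log(4/3)\approx0.86$. Tuned to accuracy $R\rho^{-2/3}$, it succeeds with limiting probability $\log2\approx0.69$.

The next result says when the full master resolution is reached.

**Theorem 2.** *Let $R,\rho\to\infty$ with $\lambda\to\lambda_0\in[0,\infty]$. Then*
$$P_{\rm NCB}(0)\longrightarrow\int_0^\infty\frac{e^{-x}}{(1+\lambda_0x)^2}\,dx,\tag{5}$$
*where the integral is zero for $\lambda_0=\infty$. In particular, as $R,\rho\to\infty$, we have $P_{\rm NCB}(0)\to1$ if and only if $\rho/(R\log R)\to\infty$.*

*Proof:* See Appendix C.

The two theorems describe an abrupt transition. At $\rho=R$, reliable localization needs a tolerance of $R^{2/3-o(1)}$ pixels. At $\rho=R\log^2R$, it needs no tolerance.

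### C. Connections to RIP

*Corollary 1:* Under the assumptions of Theorem 1, fix $\psi$ and let $I=\rho^{o(1)}$. Over all interferogram estimators $\hat{\mathbf u}$, the best worst-case probability of $\|\hat{\mathbf u}-\mathbf u\|^2\le N\rho^{-s}$ has the limit given in Theorem 1.

*Proof:* Steps whose edges are $t$ pixels apart have squared distance $|e^{j\psi}-1|^2|t|$. Replacing $\hat{\mathbf u}$ by the nearest step at most doubles its error. Since $N\rho^{-s}=R\rho^{-s+o(1)}$, Theorem 1 gives both bounds. ∎

When $N$ is a power of two, a step has at most $1+\log_2N$ nonzero Haar coefficients. In the normalization of [3], the squared noise norm has order $N/\rho$. An RIP-type error bound is therefore the case $s=1$. Corollary 1 excludes such a bound for every decoder in this regime, even on these very sparse interferograms. The best reliable relative error scales as the cube root of the relative noise level, up to a factor $\rho^{o(1)}$.

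## IV. Resolution Reduction in Both Dimensions

If $\beta<1$, errors in different lines can cancel. Call an estimate *$h$-accurate* if $|\hat\tau_l-\tau_l|>h$ for fewer than $J=\beta L$ lines. Let $P_{\rm 2D}(h)$ be the best worst-case probability of an $h$-accurate NCB estimate.

**Theorem 3.** *Fix $I,J,L$ with $\beta\le1/2$ and $I\ge q+1$, where $q=\lfloor1/\beta\rfloor$. Let $\rho\to\infty$ with $R\ge\rho$.*

*(i) If $0<s<1/(2q+1)$, then $P_{\rm 2D}(R\rho^{-s})\to1$, and maximum likelihood attains this limit.*

*(ii) If $s>1/(2q+1)$, then $\limsup P_{\rm 2D}(R\rho^{-s})<1$.*

*Proof:* See Appendix D.

The exponent comes from a count of constraints. Each order in the Taylor expansion of $\mathbf e_n$ imposes $J$ complex constraints on a false set of edges. By planar recurrence, each line can meet one of them. Hence $L$ lines can cancel the orders $0,\dots,q-1$. The next order has energy about $h(h/R)^{2q}$, which reaches the noise level when $h$ has order $R\rho^{-1/(2q+1)}$.

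## V. Comparison with CB-InSAR

Return to $L=J=1$. Define $P_{\rm CB}(h)$ like $P_{\rm NCB}(h)$, but allow the estimator only the slave and the common band of the master.

**Theorem 4.** *Let $\rho\ge2$. For all integers $h\ge0$ and $k\ge1$ with $k(2h+1)\le R/2$,*
$$1-P_{\rm CB}(h)\ge\frac{k}{k+1}\,(1+\rho)^{-32k(2h+1)/R}.\tag{6}$$

*Proof:* See Appendix E.

Taking $k$ large shows that $P_{\rm CB}(h)\to0$ whenever $h+1=o(R/\log\rho)$. CB localization thus improves at most logarithmically with $\rho$. Taking $k=1$ and $h=0$ shows that $P_{\rm CB}(0)\ge3/4$ requires $1+\rho\ge2^{R/32}$. By Theorem 2, the NCB reduces this requirement to order $R\log R$.

## VI. Conclusion

Phase edges can be recovered from an NCB image pair. For pixel-exact recovery in one line, the NCB lowers the required signal-to-noise ratio from exponential to nearly linear in $R$. Below that threshold, speckle recurrence limits the reliable exponent to $1/3$. In the setting of Theorem 3, azimuth reduction lowers the critical exponent to $1/(2\lfloor1/\beta\rfloor+1)$.

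The lower bounds hold for any larger scene class containing these edges. The matching upper bounds assume a known jump and background. Edge positions are unrelated between lines, so the bounds do not cover a boundary known to be straight. Theorems 1–3 are asymptotic, and we do not claim that (6) is sharp.

## Appendix A: Proof of Lemma 1

It suffices to treat positive offsets. The assumptions imply $R,H\to\infty$ and $h_1/R\to0$.

### 1) An eigenvalue estimate

Let $\boldsymbol\Gamma_t$ be the sum of $\mathbf e_n\mathbf e_n^*$ over $t$ consecutive pixels, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. We claim that, for large $\rho$ and $2\le t\le N$, there is $d=d(t)$ such that
$$\prod_{i=1}^{d}\frac{7h_0}{\mu_i}\le\frac{Ch_0h_1^3}{t^4}.\tag{7}$$
Note that $h_0h_1^3=h_0^2R^2=R^4/\rho^2$.

Let $\mathbf p$ be the vector $(f)_f$ scaled to unit length. It is orthogonal to $\mathbf e_0$. Put $a(n)=\mathbf e_0^*\mathbf e_n$ and $b(n)=j\mathbf p^*\mathbf e_n$, which are real.

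For $0\le n\le R/4$, all angles $2\pi fn/N$ lie in $[-\pi/4,\pi/4]$. On this range $a$ decreases and $a\ge1/\sqrt2$, while $b(0)=0$ and $b'\ge c/R$. Hence
$$a(n)b(n')-a(n')b(n)\ge c(n'-n)/R\qquad(0\le n<n'\le R/4).$$
Cauchy–Binet and interlacing give $\mu_1\mu_2\ge ct^4/R^2$ for $2\le t\le R/4$. By monotonicity, this extends to $t\le C_0R$ for any fixed $C_0$, with a smaller $c$. This proves (7) on that range with $d=2$.

For $t\ge R$ we have $\mu_1\le R$ and $\operatorname{tr}\boldsymbol\Gamma_t=t$. The bound on $a$ also gives $\operatorname{tr}\boldsymbol\Gamma_t^2\ge c_1tR$. Consequently, the number $d$ of eigenvalues above $c_1R/2$ is at least $c_1t/(2R)$. For $t>C_0R$ with $C_0$ large, we have $d\ge2$, and the product in (7) is at most
$$(C/\rho)^d\le C'\rho^{-2}2^{-d}\le C''\rho^{-2}(R/t)^4 .$$

### 2) Offsets above $H$

By (3), every deterministic measurable set $\mathcal G$ satisfies
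$$\mathbb E\left[W_t\mathbf 1_{\{\mathbf w\in\mathcal G\}}\right]=\mathbb P\{\mathbf w+\mathbf X_t\in\mathcal G\}.\tag{8}$$

For $r\ge0$ with $t_r=2^r\lceil h_1\rceil\le N-\tau$, let $\boldsymbol\Pi_r$ project onto the leading $d_r=d(t_r)$ eigenvectors of the covariance of $\mathbf X_{t_r}$. For $M>0$, define
$$\mathcal G=\left\{\mathbf v:\ |\mathbf e_\tau^*\mathbf v|^2\le M,\quad \|\boldsymbol\Pi_r\mathbf v\|^2\le2(d_r+r+M)\text{ for all }r\right\}.$$
Since $\mathbb Ee^{\|\boldsymbol\Pi_r\mathbf w\|^2/2}=2^{d_r}$, we have $\mathbb P\{\mathbf w\notin\mathcal G\}\le3e^{-M}$.

For $H<t<t_0$, the variance of $\mathbf e_\tau^*\mathbf X_t$ is at least $t/(2h_0)$. Thus (8) is at most $2Mh_0/t$.

For $t_r\le t<2t_r$, the covariance of $\mathbf X_t$ dominates that of $\mathbf X_{t_r}$. Apply Markov's inequality to $\exp(-\|\boldsymbol\Pi_r(\mathbf w+\mathbf X_t)\|^2/4)$. With the eigenvalues taken at time $t_r$, this bounds (8) by
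$$e^{(d_r+r+M)/2}\prod_{i\le d_r}\frac{4h_0}{\mu_i}\le Ce^{(r+M)/2}\frac{h_0h_1^3}{t_r^4},$$
where we used $4\sqrt e<7$ and (7). Summing over $t$ gives
$$\mathbb E\Big[\mathbf 1_{\{\mathbf w\in\mathcal G\}}\sum_{t>H}W_t\Big]\le C_Mh_0(1+\log\Lambda)=o(\lambda).$$
As $M$ is arbitrary, $\lambda^{-1}\sum_{t>H}W_t\to0$ in probability.

### 3) Offsets up to $H$

Write $\mathbf X_t=S_t\mathbf e_\tau+\boldsymbol\xi_t$. For $t\le H$, (1) gives
$$\mathbb E\|\boldsymbol\xi_t\|^2=\mathbb E|\mathbf w^*\boldsymbol\xi_t|^2\le4H^3/h_1^3\le4\Lambda^{-3}.$$
Given $\mathbf w$, both $\boldsymbol\xi_t$ and $\mathbf w^*\boldsymbol\xi_t$ are martingales. By Doob's inequality,
$$\varepsilon=\max_{t\le H}\left(\|\boldsymbol\xi_t\|+|\mathbf w^*\boldsymbol\xi_t|\right)\to0\quad\text{in probability}.$$

If $\varepsilon\le1$, expanding (3) gives $|\log W_t-\log K_w(S_t)|\le3\varepsilon(1+|S_t|)$. It follows that
$$|W_t-K_w(S_t)|\le C(w)\,\varepsilon\,e^{-|S_t|^2/2},$$
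where $C(w)$ is finite and depends only on $w$. Finally,
$$\sum_{t=1}^H\mathbb Ee^{-|S_t|^2/2}=\sum_{t=1}^H\frac1{1+t/(2h_0)}\le C\lambda .$$
Markov's inequality completes the proof. ∎

## Appendix B: Proof of Lemma 2

The transition density is $k_n(x,y)=\frac{h_0}{\pi n}e^{-h_0|x-y|^2/n}$. Uniformly for $x\in B$,
$$\sum_{n\ge1}\int_B\left|k_n(x,y)-\frac{h_0}{\pi(n+h_0)}\right|dy\le C_Bh_0.\tag{9}$$
Indeed, each term is $O_B(1)$ for $n\le h_0$ and $O_B(h_0^2/n^2)$ for $n>h_0$. Also, since $h_0\ge c/\Lambda$, a time $t$ of level $a$ satisfies
$$\sum_{n=1}^t\frac1{n+h_0}=(a+o(1))\Lambda.\tag{10}$$

For (i), denote the expectation by $\phi_t(x)$. It decreases in $t$. Telescoping the product and using the Markov property and (9), we obtain
$$1-\phi_t(x)=\sum_{n=1}^t\mathbb E_x[g(S_n)\phi_{t-n}(S_n)]=\sum_{n=1}^t\frac{h_0}{\pi(n+h_0)}\int g\,\phi_{t-n}+o(1).$$
The error is uniform over all $t$ and all $x\in B$. The last sum does not depend on $x$, so $\phi_t(x)=\phi_t(0)+o(1)$ with the same uniformity. For $t$ of level $a$, it follows that
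$$1-\phi_t(0)=\frac\theta\Lambda\sum_{n=1}^t\frac{\phi_{t-n}(0)}{n+h_0}+o(1).\tag{11}$$

Monotonicity and (10) give $(1+\theta a)\phi_t(0)\le1+o(1)$. Now apply (11) at time $2t$. The terms with $n>t$ contribute $O(1/\Lambda)$, and the others have $\phi_{2t-n}\le\phi_t$. Hence $(1+\theta a)\phi_t(0)\ge1-o(1)$, which proves (i).

For (ii), $h_0|x-y|^2$ is comparable to $m$ for all $y\in B$. Summing $k_n$ shows that the expected number of visits from $x$ to $B$, by time $t$ or by time $2t$, is
$$(b-a+o(1))\,\lambda|B|/\pi.$$
From any point of $B$, the expected number of visits at times $0,\dots,t$ is $(b+o(1))\lambda|B|/\pi$. This follows from (9), (10) and $\lambda\to\infty$.

Let $P$ be the probability of a visit from $x$ by time $t$, and apply the strong Markov property at the first visit. Counting visits up to $t$ gives $b-a\le Pb+o(1)$. Counting them up to $2t$ gives $b-a\ge Pb-o(1)$. Thus $1-P\to a/b$. ∎

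## Appendix C: Proofs of Theorems 1 and 2

For both converses we put the uniform prior on $\tau$. Its Bayes success probability bounds $P_{\rm NCB}$ from above. Since $H/N\to0$, the converses may ignore positions within $H$ of an end.

### 1) Limiting likelihood in Theorem 1

The cases $s\le1/3$ and $s\ge1$ follow from (4) by monotonicity in $h$. Let $1/3<s<1$. Then $h$ and $m=\lfloor h/2\rfloor$ have level $p\in(0,1)$.

Condition on $w$ and fix a disc $B$ centered at zero. Put $K=K_w\mathbf 1_B$ and $A=(p/\pi)\int K$. Define
$$T_0=0,\qquad T_{i+1}=\min\{t>T_i+m:S_t\in B\},\qquad M_i=\frac1{\lambda A}\sum_{t=T_i}^{T_i+m}K(S_t).$$
These times are finite by recurrence. Call $[T_i,T_i+m]$ a *cluster* and $M_i$ its *mass*.

For $v>0$, apply Lemma 2(i) to $g=1-\exp(-vK/(\lambda A))$. Here $h_0\sup g=O(1/\Lambda)$ and $\theta=v/p$. The term $t=T_i$ contributes $O(1/\lambda)$ to $M_i$. Thus the conditional Laplace transform of $M_i$, given the walk up to $T_i$, tends uniformly to $1/(1+v)$.

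Next, $h_0|S_{T_i+m}|^2/m$ is asymptotically standard exponential, and so is tight in $(0,\infty)$. Put $Z_i=\Lambda^{-1}\log((T_{i+1}-T_i)/h_0)$. By Lemma 2(ii), for each $b>p$, the conditional probability of $Z_i>b$ given the walk up to $T_i+m$ tends in probability to $p/b$.

Successive conditioning shows that any finitely many of the $M_i$ and $Z_i$ converge jointly to independent variables with these laws. The limiting $Z_i$ exceed $p$ and differ from $1$ almost surely. Therefore, with probability tending to one, the clusters before $H$ are separated by much more than $h$, and none straddles $H$. Their number converges in law to $G$, where
$$\mathbb P\{G=n\}=p(1-p)^{n-1},\qquad n\ge1,$$
independently of the masses.

Negative offsets give an independent copy. Merge the two clusters containing zero into the *central cluster* $[-m,m]$. Its limiting mass has density $xe^{-x}$. It is therefore the heaviest with limiting probability
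$$\int_0^\infty xe^{-x}\left(\frac{p}{p+(1-p)e^{-x}}\right)^2dx=\int_0^1\frac{p\,dv}{p+(1-p)v}=F(p).\tag{12}$$
The first equality follows by setting $v=e^{-x}$ and integrating by parts.

It remains to account for the likelihood outside $B$. Using $k_n\le h_0/(\pi n)$ for $n>h_0$, we get
$$\frac1\lambda\mathbb E\Big[\sum_{t=1}^H(K_w-K)(S_t)\,\Big|\,w\Big]\le\frac{e^{|w|^2}}\Lambda+C\int_{B^c}K_w .$$
Combine this with Lemma 1. The weights $W_t/(\lambda A)$ then differ from the cluster weights by a remainder whose absolute sum tends to zero in probability, as first $\rho\to\infty$ and then $B\uparrow\mathbb C$. The limiting masses have no ties, and their law depends on neither $B$ nor $w$. The remainder thus does not affect the comparisons below.

### 2) Optimal decision in Theorem 1

The Bayes rule chooses a window of radius $h$ with maximal total likelihood. If this window contains $\tau$, it meets no cluster except the central one. Every cluster fits inside some window. Success therefore requires the central cluster to be the heaviest, and (12) gives $\limsup P_{\rm NCB}(h)\le F(p)$.

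For achievability, output the center of a heaviest window of radius $m$. If the central cluster is the heaviest, this window meets $[-m,m]$, so the error is at most $2m\le h$.

If $\tau$ is at least $m$ from both ends, the image boundary can only remove competing mass. The success probability is then at least $F(p)-o(1)$.

If $\tau$ is within $m$ of an end, that side has no competitor. It suffices that the first cluster on the other side be the heaviest on that side. By symmetry of the masses, this has limiting probability
$$\mathbb E[1/G]=\sum_{n\ge1}\frac{p(1-p)^{n-1}}{n}=F(p).$$
The bound is thus uniform in $\tau$. ∎

### 3) Proof of Theorem 2

First let $0<\lambda_0<\infty$, so that $h_0\to0$. The Bayes rule is maximum likelihood. Apart from null events, it succeeds exactly when $W_t<1$ for all $t\ne0$. By Lemma 1, we may replace $W_t$ by $K_w(S_t)\mathbf 1_{\{|t|\le H\}}$, with a maximum error that tends to zero in probability.

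Given $w\neq0$ and a small real $\delta$, the set $\{K_w>e^{-\delta}\}$ is a disc of area $\pi(|w|^2+\delta)$. Apply Lemma 2(i) to its indicator, with $a=1$. Each side of the walk avoids this disc at times $1,\dots,H$ with limiting probability
$$\left[1+\lambda_0(|w|^2+\delta)\right]^{-1}.$$
The two sides are independent, and $|w|^2$ is standard exponential. Letting $\delta\to0$ from both sides gives the limit (5) for interior $\tau$. Near an end there are fewer competitors, so the same rule attains this limit in the worst case.

The case $\lambda_0=\infty$ follows from Theorem 1. If $\lambda_0=0$, add independent noise to (2) until $\lambda$ equals a fixed $\delta>0$. The reduced value of $\rho$ still tends to infinity, because $R\to\infty$. Apply the case just proved and let $\delta\to0$.

The last assertion follows by passing to subsequences, since $\lambda\to0$ is equivalent to $\rho/(R\log R)\to\infty$. ∎

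## Appendix D: Proof of Theorem 3

Constants may now depend on $I,J,L,s$. Put $h=R\rho^{-s}$. Note that $h_0\ge1$ and that any $J$ of the $\mathbf f_l$ form a basis, by the Vandermonde determinant.

Write $\mathbf e_n=\mathbf e(n/R)$. Since $I$ is fixed, $\mathbf e(\cdot)$ is a fixed analytic curve. Its derivatives of orders $0,\dots,I-1$ at zero are linearly independent, again by Vandermonde. For $k\le I$, let $\boldsymbol\Pi_k$ be the orthogonal projector onto the span of the first $k$ of them.

Let $\eta\to0$ and $0\le n\le\eta R$. Taylor's formula gives $\|(\mathbf I-\boldsymbol\Pi_k)\mathbf e_n\|=O(\eta^k)$. In the basis $\{\eta^i\mathbf e^{(i)}(0)/i!\}_{i<k}$, the coordinates of $\boldsymbol\Pi_k\mathbf e_n$ are
$$\mathbf m_k\!\left(\frac n{\eta R}\right)+O(\eta),\qquad \mathbf m_k(x)=(1,x,\dots,x^{k-1})^T.\tag{13}$$

### 1) Achievability

Use (13) with $k=q+1$ and $\eta=\rho^{-s}$. The matrix $\int_0^1\mathbf m_k\mathbf m_k^*\,dx$ is positive definite. Hence a sum of $\mathbf e_n\mathbf e_n^*$ over more than $h$ consecutive pixels has $q+1$ eigenvalues at least
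$$ch\eta^{2q}=c\beta h_0\,\rho^{1-(2q+1)s}.$$

Call $\mathbf t$ *bad* if $|t_l|>h$ for at least $J$ lines. Write the covariance of $\mathbf X_{\mathbf t}$ as $\mathbf C_{\mathbf t}=\sum_l\mathbf C_l(t_l)$, with one term per line. The $\mathbf f_l$ of any $J$ lines form a basis, and $J(q+1)\ge L+1$. Thus, for some $\epsilon>0$ and all large $\rho$, every bad $\mathbf t$ gives $\mathbf C_{\mathbf t}$ at least $L+1$ eigenvalues above $1/\delta$, where $\delta=\rho^{-\epsilon}$.

For each line and each sign, partition the offsets into intervals, moving away from zero. An interval starting at $t$ continues through the offsets $t'$ that satisfy
$$\operatorname{tr}\left[(\mathbf I+\mathbf C_l(t))^{-1}(\mathbf C_l(t')-\mathbf C_l(t))\right]\le\delta.\tag{14}$$
Also force a new interval to start at $|t|=\lfloor h\rfloor+1$.

Each unforced break multiplies $\det(\mathbf I+\mathbf C_l)$ by at least $1+\delta$, compared with the previous starting point. By (1), this determinant is at most $(1+\rho)^I$. The bad offsets therefore form a union of $O((\delta^{-1}\log\rho)^L)$ product boxes.

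Fix such a box and let $\mathbf t$ be its corner nearest zero. Let $\mathbf B$ be $(\mathbf I+\mathbf C_{\mathbf t})^{-1/2}$ followed by projection onto the leading $L+1$ eigenvectors of $\mathbf C_{\mathbf t}$. Then $\|\mathbf B\|^2\le\delta$, and $\mathbf B\mathbf X_{\mathbf t}$ has a uniformly bounded density on a complex space of dimension $L+1$. The variable
$$\zeta=\max_{\mathbf t'\text{ in the box}}\|\mathbf B(\mathbf X_{\mathbf t'}-\mathbf X_{\mathbf t})\|$$
is independent of $\mathbf X_{\mathbf t}$. It is at most a sum of $L$ maxima of norms of Gaussian martingales. Each has final second moment at most $\delta$, by (14) and $\mathbf C_{\mathbf t}\succeq\mathbf C_l(t_l)$. Doob's inequality and Gaussian moment comparison give $\mathbb E\zeta^{2L+2}\le C\delta^{L+1}$.

If the likelihood is maximized at some $\mathbf t'$ in the box, then $\|\mathbf X_{\mathbf t'}\|\le2\|\mathbf w\|$. Consequently,
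$$\|\mathbf B\mathbf X_{\mathbf t}\|\le\zeta+2\sqrt\delta\,\|\mathbf w\|.$$
By independence and the density bound, this event has probability at most $C\delta^{L+1}$. Summing over the boxes bounds the failure probability by $C\delta\log^L\rho\to0$, uniformly in $\boldsymbol\tau$.

### 2) A prior for the converse

Choose $s_0>1/(2q+1)$ and $0<\epsilon<s_0$ such that
$$s_0+2\epsilon<\min\{s,\ 1/(2q-1)\}.\tag{15}$$
Put $\eta=\rho^{-s_0}$, $b=\eta R$ and $D=qJ\le L$. Set $\tau_l=0$ for $l>D$.

Split the first $D$ lines into $q$ groups of size $J$. Assign distinct fixed numbers in $(0,1)$ to the groups, and let $x_l$ be the number assigned to line $l$. Then the vectors $\mathbf m_q(x_l)\otimes\mathbf f_l$ form a basis of $\mathbb C^D$. Draw these $\tau_l$ independently and uniformly from the integers in intervals of length $3b\rho^{-\epsilon}$ centered at $bx_l$.

Fix $\boldsymbol\tau$ and consider only offsets that stay in the support of the prior. Put $\boldsymbol\Pi=\boldsymbol\Pi_q\otimes\mathbf I$. Doob's inequality, applied line by line, gives
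$$\mathbb E\max_{\mathbf t}\|(\mathbf I-\boldsymbol\Pi)\mathbf X_{\mathbf t}\|^2\le Cb\eta^{2q}/h_0\to0 .$$
Hence, up to factors tending uniformly to one in probability, the posterior weights are proportional to
$$U_{\mathbf t}=\exp\left(-\|\boldsymbol\Pi(\mathbf X_{\mathbf t}-\mathbf w)\|^2\right).$$

Express the coordinates from (13) in the basis $\mathbf m_q(x_l)\otimes\mathbf f_l$. This defines an isomorphism $\mathbf P$ from the range of $\boldsymbol\Pi$ to $\mathbb C^D$. For every pixel $n$ in the prior interval of line $l$,
$$\mathbf P\boldsymbol\Pi(\mathbf e_n\otimes\mathbf f_l)=\mathbf d_l+O(\rho^{-\epsilon}),\qquad c\mathbf I\preceq\mathbf P\mathbf P^*\preceq C\eta^{-2(q-1)}\mathbf I,\tag{16}$$
where $\mathbf d_l$ is the $l$th coordinate vector.

In each of the $D$ lines, choose a direction in which the prior interval extends at least $b\rho^{-\epsilon}$ beyond $\tau_l$. Call $\mathbf t$ *far* if every $t_l$, $l\le D$, has this direction and $b\rho^{-2\epsilon}\le|t_l|\le b\rho^{-\epsilon}$. For far offsets, $|t_l|/h_0\to\infty$.

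### 3) Moments of the posterior weights

For $\mathbf X\sim\mathcal{CN}(0,\mathbf C)$ and fixed $\mathbf v$,
$$\mathbb Ee^{-\|\mathbf X-\mathbf v\|^2}=\frac{\exp(-\mathbf v^*(\mathbf I+\mathbf C)^{-1}\mathbf v)}{\det(\mathbf I+\mathbf C)}.\tag{17}$$
Condition on a value of $\mathbf w$ with $\|\mathbf w\|\le1$. This event has a fixed positive probability. Put $\nu=\det(\mathbf P\mathbf P^*)$ and $\omega(t)=(1+|t|/h_0)^{-1}$. With products over $l\le D$, we claim that
$$\begin{aligned}
\mathbb EU_{\mathbf t}&\le C\nu\prod_l\omega(t_l)&&\text{for all }\mathbf t,\\
\mathbb EU_{\mathbf t}&\ge c\nu\prod_l\omega(t_l)&&\text{for far }\mathbf t,\\
\mathbb E[U_{\mathbf t}U_{\mathbf t'}]&\le C\nu^2\prod_l\omega(\min\{|t_l|,|t'_l|\})\,\omega(t_l-t'_l)&&\text{for far }\mathbf t,\mathbf t'.
\end{aligned}\tag{18}$$

Let $\mathbf C$ be the covariance of $\boldsymbol\Pi\mathbf X_{\mathbf t}$ on the range of $\boldsymbol\Pi$. Then
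$$\nu\det(\mathbf I+\mathbf C)=\det(\mathbf P\mathbf P^*+\mathbf P\mathbf C\mathbf P^*).\tag{19}$$

For the first bound, replace $\mathbf P\mathbf P^*$ in (19) by $c\mathbf I$. The resulting matrix is a sum of outer products. Line $l$ supplies the column $\sqrt c\,\mathbf d_l$ and $|t_l|$ columns $h_0^{-1/2}(\mathbf d_l+o(1))$. In the Cauchy–Binet expansion, keep only the minors with one column from each line. This bounds (19) below by $c\prod_l(1+|t_l|/h_0)$.

For the second bound, (16) shows that the $l$th diagonal entry of the matrix in (19) is at most
$$C\left(\eta^{-2(q-1)}+|t_l|/h_0+b\rho^{-3\epsilon}/h_0\right)\le C'|t_l|/h_0 .$$
The last step uses (15) and the definition of a far offset. Hadamard's inequality and (17) give the claim.

For the third bound, apply (17) to the pair $(\boldsymbol\Pi\mathbf X_{\mathbf t},\boldsymbol\Pi\mathbf X_{\mathbf t'})$ and transform both components by $\mathbf P$. Line $l$ now supplies three kinds of columns:

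- $\min\{|t_l|,|t'_l|\}$ shared columns $h_0^{-1/2}((\mathbf d_l,\mathbf d_l)+o(1))$;
- $|t_l-t'_l|$ columns $h_0^{-1/2}((\mathbf d_l,0)+o(1))$ or $h_0^{-1/2}((0,\mathbf d_l)+o(1))$;
- the columns $\sqrt c\,(\mathbf d_l,0)$ and $\sqrt c\,(0,\mathbf d_l)$.

Keep the minors with one shared column and one other column from each line. After the scalar factors are removed, each has modulus $1+o(1)$. This completes the proof of (18).

### 4) The converse

Since $h_0\ge1$ and $N/h_0=I\beta\rho$, the sum of $\omega(t)$ over all offsets of a line is at most $Ch_0\log\rho$. Over the far offsets of a line it is at least $ch_0\log\rho$.

Put $Q=\nu(h_0\log\rho)^D$. By (18), the total weight has mean at most $CQ$. The far weight has mean at least $cQ$ and second moment at most $CQ^2$. The Paley–Zygmund and Markov inequalities show that, with probability bounded below, the far offsets carry a fixed positive fraction of the posterior.

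Draw $\boldsymbol\tau'$ from the posterior, independently of $\boldsymbol\tau$ given the data. With probability at least some $c>0$, the two differ by at least $b\rho^{-2\epsilon}>2h$ in each of $D\ge2J$ lines. No estimate is then $h$-accurate for both. The data have the same joint law with $\boldsymbol\tau'$ as with $\boldsymbol\tau$. Every estimator therefore has Bayes failure probability at least $c/2$. ∎

## Appendix E: Proof of Theorem 4

We find one Gaussian law that is nearly dominated by the data laws of many edge positions. The determinant telescoping below is the device familiar from linear prediction.

Put $d=k(2h+1)$. For a block of pixels $t+1,\dots,t+d$, let $\mathbf A$, $\boldsymbol\Delta$ and $\mathbf A'$ be the sums of $\mathbf e_n\mathbf e_n^*$ before, inside and after the block. By (1) and $d\le R/2$,
$$\mathbf A+\mathbf A'\succeq(R/2)\mathbf I .$$

The CB data are equivalent to the centered Gaussian vector $(\mathbf y,\mathbf V_N-\mathbf y)$. Denote its covariance by $\boldsymbol\Sigma_\tau$. Let $\boldsymbol\Sigma$ be the matrix of the quadratic form
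$$(\mathbf a,\mathbf b)\mapsto\mathbf a^*\mathbf A\mathbf a+\mathbf b^*\mathbf A'\mathbf b+h_0\|\mathbf a-\mathbf b\|^2 .$$
For every $\tau\in\{t,\dots,t+d\}$, (2) gives
$$\boldsymbol\Sigma\preceq\boldsymbol\Sigma_\tau\preceq\boldsymbol\Sigma+\operatorname{diag}(\boldsymbol\Delta,\boldsymbol\Delta).\tag{20}$$

Since $\mathbf A'\preceq R\mathbf I$,
$$\frac R2\|\mathbf a\|^2\le\mathbf a^*\mathbf A\mathbf a+2\mathbf b^*\mathbf A'\mathbf b+2R\|\mathbf a-\mathbf b\|^2 .$$
Multiply by $2h_0/R\le1$ and add the symmetric inequality. This yields
$$\operatorname{diag}(\mathbf A+h_0\mathbf I,\ \mathbf A'+h_0\mathbf I)\preceq8\boldsymbol\Sigma .$$
In particular, $\boldsymbol\Sigma$ is positive definite. Using (20) and $1+8x\le(1+x)^8$ for $x\ge0$, we obtain
$$\frac{\det\boldsymbol\Sigma_\tau}{\det\boldsymbol\Sigma}\le\left[\frac{\det(\mathbf A+\boldsymbol\Delta+h_0\mathbf I)}{\det(\mathbf A+h_0\mathbf I)}\cdot\frac{\det(\mathbf A'+\boldsymbol\Delta+h_0\mathbf I)}{\det(\mathbf A'+h_0\mathbf I)}\right]^8.\tag{21}$$

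Take the consecutive blocks $t=0,d,2d,\dots$. There are $\lfloor N/d\rfloor\ge N/(2d)$ of them. Over these blocks, the product of each fraction in the bracket telescopes to at most $(1+R/h_0)^I=(1+\rho)^I$. For some block, the bracket is therefore at most $(1+\rho)^{4d/R}$.

Fix that block, and let $\mathbb Q$ be the law $\mathcal{CN}(0,\boldsymbol\Sigma)$. By (20) and (21), a pointwise comparison of the Gaussian densities gives
$$\mathbb P_\tau\ge(1+\rho)^{-32d/R}\,\mathbb Q\qquad(t\le\tau\le t+d).$$

For the $k+1$ positions $\tau=t+i(2h+1)$, $0\le i\le k$, the events $\{|\hat\tau-\tau|\le h\}$ are disjoint. One of them has $\mathbb Q$-probability at most $1/(k+1)$. Applying the last inequality to its complement proves (6). ∎
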